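# How Gradient Descent Reverses a Feature: A Sharp Threshold for Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study population gradient descent (GD) with $k$ ReLU students, $k$ orthogonal ReLU teachers and Gaussian input. One teacher has norm $c\in[1/2,1)$ and the others have norm $1$. The students start with nearly equal norms, nearly equal positive overlaps with their own teachers, and nearly zero overlaps with the others. Perfect alignment is allowed. For large $k$, and sufficiently small initialization and step-size, we prove a sharp transition at
$$(1-c)\sqrt k=\frac\pi2-1 .$$
Below this value, GD recovers the teacher. Above it, GD converges to a spurious local minimum in which the student of the weak teacher points almost exactly *away* from that teacher. Thus global convergence after weak recovery, stated by Zhu, Liu and Cevher (2025) for teachers of equal norm, cannot extend to teachers whose norms differ by $0.58/\sqrt k$ when $k$ is large. The proof follows three phases: *collapse*, *splitting*, and *choice of sign*.

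## 1 Introduction

Analyses of feature learning often separate finding the features from fitting them. Once every student has a nontrivial overlap with its own teacher (*weak recovery*), one expects GD to amplify these overlaps until the target is learned. We examine this expectation for the loss
$$L(W)=\frac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\Big(\sum_{i}\phi(\langle w_i,x\rangle)-\sum_{l}\phi(\langle v_l,x\rangle)\Big)^2,\qquad \phi(z)=\max\{z,0\},\tag{1}$$
with $m$ students $w_i$ and $k$ teachers $v_l$.

For one teacher the expectation is correct (Yehudai and Shamir, 2020; Xu and Du, 2023). For several orthogonal teachers of equal norm, Zhu et al. (2025) state that GD from a small, weakly recovered initialization converges to zero loss. They remark that similar norms would suffice, without giving a tolerance. This raises the question:

**How unequal can the teachers be before weak recovery stops implying recovery?**

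We show that the tolerance vanishes as $k$ grows, and we find its exact asymptotic value for one weak teacher.

**Theorem 1** (Sharp threshold: informal). *Let $m=k$ be large, and let the teachers be orthogonal with norms $c,1,\dots,1$, where $1/2\le c<1$. Suppose the students start with nearly equal norms, nearly equal positive overlaps with their own teachers, and nearly zero other overlaps. Take the initialization scale, and then the step-size, sufficiently small.*

- *If $1-c\le(\frac\pi2-1-\varepsilon)/\sqrt k$, GD converges to the teacher.*
- *If $1-c\ge(\frac\pi2-1+\varepsilon)/\sqrt k$, GD converges to a strict, non-global local minimum. There the student of the weak teacher $v_0$ equals $-v_0+O(k^{-1/2})$.*

The failure holds on an open set of initializations. This set contains the point where every student is exactly parallel to its teacher, so no strengthening of the alignment hypothesis removes it.

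**Technical challenges.**

- The trajectory starts next to the non-smooth origin and spends a diverging time near a saddle with many unstable directions. We show that all admissible initializations leave along one orbit.
- At the threshold, the outcome is decided by a force of order $1/k$. Before it acts, the students pass through a transient driven by forces of order $k$. We use an approximate rotational symmetry to control the decisive coordinate through this transient.

## 2 Related Work

**Dynamics in the teacher-student setting.** Saad and Solla (1995) described a plateau followed by specialization. For orthonormal ReLU teachers, Tian (2017) showed that a permutation-symmetric family of initializations converges to the teacher, and observed that aligned students take a detour. Our reduced system extends his ansatz by one distinguished neuron. Li et al. (2026) prove collapse, splitting and global convergence for two teachers of equal norm and two students. Zhou et al. (2021) prove local convergence once the loss is small. The idea of following a limiting orbit out of a saddle along its top eigenvector appears in Li et al. (2021).

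**Spurious minima.** Safran and Shamir (2018) certified spurious minima of (1) by computer. Arjevani and Field (2020) analyzed them for orthonormal teachers of arbitrary width. Our limit is the unequal-norm analogue of their type II minimum. Huang et al. (2026) organize such minima by the number of reversed students and study their reachability numerically. Boursier and Flammarion (2024) show that early alignment can cause failure on a specially constructed finite dataset. To our knowledge, convergence of GD from vanishing initialization to a reversed minimum of (1) has not been proved before, and no threshold for it was known.

## 3 Notations, Problem Setting, and Assumptions

### 3.1 Notations

Write $\bar w=w/\|w\|$ and
$$N=k-1,\qquad h=N^{-1/2},\qquad \kappa=\pi/2-1 .$$
Neurons are indexed by $0,\dots,N$. Let $e_0,\dots,e_N$ be orthonormal, let $w^{(l)}=\langle w,e_l\rangle$, and put $u=h\sum_{l\ge1}e_l$. GD is the iteration $W\mapsto W-\eta\nabla L(W)$, and gradient flow is $\dot W=-\nabla L(W)$. Throughout, $N$ is large. Constants are absolute unless stated otherwise.

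### 3.2 Closed forms

Let $g(w,w')=\mathbb E[\phi(\langle w,x\rangle)\phi(\langle w',x\rangle)]$ and $G(w)=\sum_lg(w,v_l)$. With derivatives taken in the first argument,
$$\nabla_iL=\sum_j\nabla g(w_i,w_j)-\nabla G(w_i).$$
Put $\vartheta=\angle(w,w')$, $Q=I-\bar w\bar w^\top$ and $n=Qw'$. Then (Safran and Shamir, 2018; Safran et al., 2021)
$$2\pi\nabla g=\|w'\|\sin\vartheta\,\bar w+(\pi-\vartheta)w',\qquad 2\pi\|w\|\nabla^2g=\|n\|Q+\frac{nn^\top}{\|n\|},\tag{2}$$
with $\nabla^2g=0$ when $n=0$.

The mixed derivative is $\mathbb E[\mathbf 1_{\langle w,x\rangle>0}\mathbf 1_{\langle w',x\rangle>0}\,xx^\top]$. It has norm at most $1$, equals $I/2$ when $\vartheta=0$, and in general equals
$$\tfrac14I+\tfrac1{2\pi}(\bar w\bar w'^\top+\bar w'\bar w^\top)+O(|\cos\vartheta|).\tag{3}$$
These formulas show that all second derivatives are Lipschitz on bounded sets where both arguments stay away from $0$.

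### 3.3 Assumptions

**Assumption 1** (One weak teacher). *We have $m=k\le d$, $v_l=e_l$ for $l\ge1$, and $v_0=ce_0$ with $1/2\le c<1$.*

**Assumption 2** (Weak recovery with overlap $q\in(0,1]$, tolerance $\zeta$ and scale $\sigma$). *We have $w_i(0)=\sigma\tilde w_i$, where for all $i,l$,*
$$\big|\|\tilde w_i\|-1\big|\le\zeta,\qquad \big|\tilde w_i^{(l)}-q\,\mathbf 1_{i=l}\big|\le\zeta .$$

**Remark:** For small $\zeta$ this implies the weak recovery condition of Zhu et al. (2025, Assumption 1). Their balance condition (Assumption 3) also holds, since each teacher has exactly one student.

## 4 Main Results

### 4.1 Main theorem

**Theorem 2.** *For every $\varepsilon>0$ there is $k_0$ with the following property. Let $k\ge k_0$, let Assumption 1 hold, and suppose $|(1-c)\sqrt k-\kappa|\ge\varepsilon$. Then $L$ has a critical point $W^\infty$ with $\nabla^2L(W^\infty)\succeq I/12$ such that:*

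1. *For every $q\in(0,1]$ there are $\zeta,\sigma_0>0$, and for every $\sigma\le\sigma_0$ there is $\eta_0>0$, such that GD with $\eta\le\eta_0$ converges to $W^\infty$ from every initialization satisfying Assumption 2. These constants may depend on $k,c,q$, but not on $d$.*
2. *If $(1-c)\sqrt k<\kappa$, then $w_l^\infty=v_l$ for all $l$.*
3. *If $(1-c)\sqrt k>\kappa$, then*
$$\|w_0^\infty+v_0\|\le\frac C{\sqrt k},\qquad \|w_l^\infty-v_l\|\le\frac Ck\quad(l\ge1),\qquad L(W^\infty)\ge\frac1{80k}.$$

**Corollary 1.** *Fix $k,c,q,\sigma,\eta$ as in Theorem 2, with $q<1$. Draw $w_i(0)\sim\mathcal N(0,\sigma^2I_d/d)$ independently, conditioned on $\cos\angle(w_i(0),v_i)\ge q$. Then GD converges to $W^\infty$ with probability tending to $1$ as $d\to\infty$.*

*Proof.* The norm is independent of the direction and concentrates at $\sigma$. The conditioned cosine has density proportional to $(1-t^2)^{(d-3)/2}$ on $[q,1]$, so it concentrates at $q$. The remaining overlaps tend to $0$ in probability. Hence Assumption 2 holds with probability tending to $1$. ∎

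**Remark:** Replace each student $w_i$ by $j$ copies of $w_i/j$, and $\eta$ by $\eta/j$. The network function then evolves identically. So some perfectly aligned initializations fail at every width $m=jk$. We claim an open set of failures only for $m=k$.

### 4.2 Summary of the phases

Let $\ell=\sum_lv_l=u/h+ce_0$.

| Phase | Students $w_1,\dots,w_N$ | Student $w_0$ |
|---|---|---|
| 1: Collapse | merge at a saddle, nearly along $\ell$ | merges with them |
| 2: Splitting | move to their own teachers | stays along $\ell$ |
| 3: Choice of sign | stay within $O(1/k)$ of their teachers | turns to $v_0$ or to $-v_0$ |

**Remark:** Our first phase conflicts with the alignment phase of Zhu et al. (2025, Theorem 3), and the conflict persists at $c=1$. By (2), when all students are tiny, one parallel to $v_1$ has velocity about $1/4$ along every other unit teacher, so it turns away from $v_1$ at once. Their Eq. (25) applies at positive times a near-orthogonality bound that is assumed only at time zero. We use none of their results, and we make no claim about the limit when $c=1$.

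### 4.3 Proof overview

Appendix A constructs a gradient flow orbit $\Gamma(t)$ that depends only on $k$ and $c$. It leaves a saddle $W_\star$ at which all students coincide.

#### 4.3.1 Phase 1: Collapse

**Theorem 3.** *Under Assumption 1, fix $q$ and a neighborhood $U$ of a point of $\Gamma$. If $\zeta$ and $\sigma$ are small enough, there is a time at which every gradient flow satisfying Assumption 2 lies in $U$. No neuron vanishes before that time.*

Since $c<1$, the saddle separates the strong teachers from one another slightly faster than it separates $v_0$ from them. As $\sigma\to0$, this erases the initial advantage of $w_0$.

#### 4.3.2 Phase 2: Splitting

Let $\ell^\perp=e_0-chu$, which is orthogonal to $\ell$. Define
$$\omega=\langle\bar w_0,\ell^\perp\rangle,\qquad \delta=c\Big(\frac\pi2-c\Big)h^2-c(1-c)h,\qquad \delta_0=h^2+(1-c)h .$$

**Theorem 4.** *Under Assumption 1, there is a time $t_2$ at which $\Gamma$ satisfies $w_l=v_l+O(h^2)$ for $l\ge1$, together with*
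$$\tfrac14\le\|w_0\|\le C,\qquad\langle w_0,u\rangle>0,\qquad|\omega|\le Ch\delta_0\log N .$$

#### 4.3.3 Phase 3: Choice of sign

We can write $\delta=ch^2[\kappa-(1-c)(\sqrt N-1)]$. Under the hypotheses of Theorem 2, it follows that for some $c_\varepsilon>0$,
$$|\delta|\ge c_\varepsilon\delta_0,\qquad \operatorname{sign}\delta=\operatorname{sign}\big(\kappa-(1-c)\sqrt k\big).\tag{4}$$

**Theorem 5.** *Under the hypotheses of Theorem 2, $\Gamma$ exists for all times. Eventually it satisfies $w_0=\operatorname{sign}(\delta)\,v_0+O(h)$ and $w_l=v_l+O(h^2)$ for $l\ge1$.*

In a suitable clock, $\omega'\approx c\omega+\delta$. The negative term of $\delta$ arises because $\ell$ makes a larger angle with the weak teacher than with the others. The positive term comes from a small linear residual left by the fitted students. By Theorem 4 the initial value of $\omega$ is $o(|\delta|)$, so the larger term decides the outcome.

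## 5 Conclusion

With one weak teacher, common initial overlaps and $m=k$ large, recovery from small initialization switches to failure at $1-c\sim(\pi/2-1)/\sqrt k$. This bounds the tolerance of any general guarantee based on weak recovery. Our constants $k_0,\zeta,\sigma_0,\eta_0$ are not quantified. Whether an open set of aligned initializations fails for $m>k$ remains open.

## Appendix A: The Reduced System and the Exit Orbit

### A.1 Exact equations

Let $c_l=\|v_l\|$. For a unit vector $w$, Eq. (2) gives $2\pi\nabla G(w)=A(w)w+B(w)$, where
$$A(w)=\sum_lc_l\sqrt{1-(w^{(l)})^2},\qquad B(w)=\sum_lc_l\Big(\frac\pi2+\arcsin w^{(l)}\Big)e_l .$$
Define
$$M(w)=\frac1N\sum_{l\ge1}\arcsin w^{(l)},\qquad \Delta(w)=\arcsin w^{(0)}-M(w).$$
The projection of $B(w)$ onto the plane $\mathcal P=\operatorname{span}(u,e_0)$ is $(\frac\pi2+M(w))\ell+c\Delta(w)e_0$.

For $l\ge1$ write $e_l=hu+y_\star p_l$, with $y_\star=\sqrt{1-h^2}$. The unit vectors $p_l$ sum to zero and span a space $\mathcal V\perp\mathcal P$. By permutation symmetry, the flow preserves the configurations
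$$w_0=a,\qquad w_l=b+yp_l\quad(l\ge1),\qquad a,b\in\mathcal P .$$
Put $r=\|a\|$ and $\rho=\|w_1\|$. Let $\alpha,\psi,\gamma,\theta$ be the angles that $w_1$ makes with $e_1,e_2,w_2,a$, respectively. Eq. (2) gives
$$2\pi\dot a=(A_0/r-\pi)a+(\tfrac\pi2+M(\bar a))\ell+c\Delta(\bar a)e_0-(\pi-\theta)Nb,\tag{5}$$
$$2\pi\dot b=-KNb+(\tfrac\pi2+M(\bar w_1))\ell+c\Delta(\bar w_1)e_0-(\pi-\theta)a,\tag{6}$$
$$2\pi\dot y=(A_1/\rho-\gamma)y+(\psi-\alpha)y_\star,\tag{7}$$
where
$$A_0=A(\bar a)-N\rho\sin\theta,\qquad A_1=A(\bar w_1)-(N-1)\rho\sin\gamma-r\sin\theta,$$
$$K=\pi-(1-h^2)\gamma-h^2A_1/\rho .$$

Let $s=Nt$ be the *fast time*, and let a subscript $s$ denote its derivative. Set $P=\langle a,\ell^\perp\rangle=r\omega$ and $Z=N\langle b,\ell^\perp\rangle$. The large terms along $\ell$ drop out of their equations:
$$2\pi P_s=h^2\big[(A_0/r-\pi)P-(\pi-\theta)Z+c\Delta(\bar a)\big],\qquad 2\pi Z_s=-KZ-(\pi-\theta)P+c\Delta(\bar w_1).\tag{8}$$

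### A.2 The saddle

**Lemma 1.** *The restriction of $G$ to the unit sphere has exactly one critical point $z_\star$ in the orthant $\mathcal O=\{w:w^{(l)}\ge0\ \forall l\}$. It lies in $\mathcal P$, and $\angle(z_\star,\ell)=O((1-c)h^2)$.*

*Put $G_\star=G(z_\star)$ and $H=\nabla^2G(z_\star)$. The top eigenvalue $\lambda$ of $H$ has eigenspace $\mathcal V$ and satisfies $0<\lambda<G_\star$. Both $\lambda/N$ and $G_\star/N$ tend to $1/(2\pi)$.*

*Proof.* A critical point in $\mathcal O$ satisfies $w=B(w)/\|B(w)\|$. Since $\|B\|\ge\pi/(2h)$ on $\mathcal O$, its coordinates lie in $[0,2h]$. The map $B/\|B\|$ sends this box to itself with Lipschitz constant $O(h)$. It therefore has a unique fixed point, which lies in $\mathcal P$ by symmetry.

Let $\Lambda=\|B(z_\star)\|$. The coordinate $z_\star^{(l)}$ solves $t/(\frac\pi2+\arcsin t)=c_l/\Lambda$, so $0<z_\star^{(1)}-z_\star^{(0)}=O((1-c)h)$. Hence $\Delta(z_\star)=O((1-c)h)$. The angle bound follows because $z_\star$ is parallel to $(\frac\pi2+M)\ell+c\Delta e_0$ and $\|\ell\|\ge1/h$.

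By (2),
$$2\pi H=A(z_\star)Q+Q\Big(\sum_l\frac{c_l\,e_le_l^\top}{\sqrt{1-(z_\star^{(l)})^2}}\Big)Q .$$
The inner matrix has top eigenspace $\operatorname{span}(e_1,\dots,e_N)$, because $c<1$ and $z_\star^{(0)}<z_\star^{(1)}$. This space meets $z_\star^\perp$ in $\mathcal V$. So $2\pi\lambda=A(z_\star)+1+O(h^2)$, whereas $2\pi G_\star=A(z_\star)+\Lambda$. Finally, $A=N+O(1)$ and $\Lambda=\Theta(\sqrt N)$. ∎

Put $r_\star=2G_\star/k$ and $W_\star=(r_\star z_\star,\dots,r_\star z_\star)$. This is a critical point of $L$. The Jacobian of the flow there is the symmetric map
$$(U_i)_i\mapsto\Big(HU_i/r_\star-\tfrac12\textstyle\sum_jU_j\Big)_i .$$
Its top eigenvalue is $\nu=\lambda/r_\star$, and $\mathbf p=(0,p_1,\dots,p_N)$ is a corresponding eigenvector. As $N\to\infty$, we have $r_\star\to1/\pi$ and $\nu':=\nu/N\to1/2$.

### A.3 The exit orbit

Let $F_N$ be the vector field (5)–(7) in fast time. Each component is a sum of $2k$ terms $\nabla g$, divided by $N$. So $F_N$ is bounded in $C^{1,1}$, uniformly in $N$ and $c$, on compact sets where $r,\rho>0$. On such sets it converges uniformly, and hence in $C^1$, to the field
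$$\begin{aligned}2\pi a_s&=(1-\rho\sin\theta)\bar a-(\pi-\theta)b,\\ 2\pi b_s&=(1/\rho-\sin\gamma-\pi+\gamma)b,\\ 2\pi y_s&=(1/\rho-\sin\gamma)y,\end{aligned}\qquad\text{with }\cos\gamma=\|b\|^2/\rho^2.\tag{9}$$

**Lemma 2.** *There are an absolute constant $s_0<0$ and a solution $\Gamma$ of (5)–(7) with*
$$(a,b,y)=(r_\star z_\star,\ r_\star z_\star,\ e^{\nu's})+O(e^{2\nu's})\qquad(s\le s_0).$$
*As $N\to\infty$ it converges, uniformly in $c$, to a solution of (9) on which $a$ and $b$ are parallel to $u$.*

*Proof.* Write $F_N=\mathcal AX+\mathcal R(X)$, where $X$ is the displacement from the saddle. In the coordinates $((a+Nb)/k,\ a-b,\ y)$, the matrix $\mathcal A$ is symmetric with eigenvalues at most $\nu'$. So $\|e^{\mathcal As}\|\le Ce^{\nu's}$ for $s\ge0$. Also,
$$|\mathcal R(X)-\mathcal R(X')|\le C(|X|+|X'|)\,|X-X'|.$$
Hence the map
$$X\mapsto(0,0,e^{\nu's})+\int_{-\infty}^se^{\mathcal A(s-s')}\mathcal R(X(s'))\,ds'$$
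is a contraction, in the weighted sup norm, on the paths with $|X-(0,0,e^{\nu's})|\le C'e^{2\nu's}$ for $s\le s_0$. Here $C'$ is large and $s_0$ is very negative, both independently of $N$.

The fixed points converge to the fixed point for (9). That solution lies in the subspace $\{a,b\parallel u\}$, which (9) preserves. ∎

We continue $\Gamma$ forward as long as no neuron vanishes.

## Appendix B: Phase 1 (Proof of Theorem 3)

In this appendix $k,c,q$ are fixed, and constants may depend on them. The dynamics stay in the span of the teachers and the initial students, so we may take $d=2k$.

**Step 1: one neuron.** Consider $d\tilde w/dT=\nabla G(\tilde w)$. The norm grows at a rate bounded above and below, since $G>0$ on the sphere. The direction follows spherical gradient ascent of $G$ in the divergent clock $\int dT/\|\tilde w\|$.

The orthant $\mathcal O$ is invariant, because $\langle\nabla G,e_l\rangle=c_l/4$ when $w^{(l)}=0$. By Lemma 1, every direction in $\mathcal O$ converges to $z_\star$. This point is exponentially stable, so the convergence is uniform on a neighborhood of $\mathcal O$ in the sphere.

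It follows that $z(T)=\tilde w(T)/(G_\star T)-z_\star$ tends to $0$. It satisfies
$$\frac{dz}{d\log T}=(H/G_\star-I)z+O(\|z\|^2).$$
Put $\epsilon=T^{\lambda/G_\star-1}$. By variation of constants, $z(T)/\epsilon$ converges locally uniformly to a continuous function $\Phi(\tilde w(0))\in\mathcal V$.

Suppose $\zeta=0$. Symmetry forces $\Phi(\tilde w_0)=0$ and $\Phi(\tilde w_l)=C_qp_l$ for a common constant $C_q$. To see that $C_q>0$, start from $\tilde w_1$ and let $f=\tilde w^{(1)}-\tilde w^{(2)}$, so that $f(0)=q$. Then
$$\frac{df}{dT}=\frac{A+m_{12}}{2\pi\|\tilde w\|}\,f,$$
where $m_{12}$ is the divided difference of $\arcsin$ at the two normalized coordinates. For large $T$ the coefficient is $(\lambda/G_\star+O(\|z\|))/T$. So $f/T^{\lambda/G_\star}$ has a positive limit.

**Step 2: reaching the saddle.** Fix a large $T$. By homogeneity, $W(\sigma\,\cdot)/\sigma$ solves the equation of Step 1 up to an $O(\sigma)$ interaction. So $w_i(\sigma T)/\sigma\to\tilde w_i(T)$ uniformly as $\sigma\to0$.

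For $t\ge\sigma T$, let $R$ solve $\dot R=G_\star-kR/2$ with initial value $R_0=\sigma G_\star T$. Define
$$\tau=\int_{\sigma T}^t\frac{dt'}R,\qquad z_i=\frac{w_i}R-z_\star,\qquad z_{\rm av}=\frac1k\sum_iz_i,\qquad\hat z_i=z_i-z_{\rm av}.$$
Near parallel arguments, $\nabla g(w,w')=w'/2+O(\vartheta^2)$ and $\nabla^2g=O(\vartheta)$. Hence
$$\frac{dz_{\rm av}}{d\tau}=(H-G_\star)z_{\rm av}+O(\|z\|^2),\qquad\frac{d\hat z_i}{d\tau}=\Big(H-G_\star+\frac{kR}2\Big)\hat z_i+O(\|z\|\|\hat z\|).\tag{10}$$

Let $E=e^{\lambda\tau}R_0/R$. Its logarithmic derivative $\lambda-G_\star+kR/2$ increases from nearly $\lambda-G_\star<0$ toward $\lambda>0$. Since $R$ is logistic in $\tau$, this derivative is close to zero only for a bounded time. Let $\tau_1>0$ be the time at which $E$ returns to $1$. Then $E\le1$ on $[0,\tau_1]$ and $\int_0^{\tau_1}E\le C$, uniformly in $\sigma$. As $\sigma\to0$, we have $\tau_1\to\infty$ and $R(\tau_1)\to r_\star$.

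Initially $\|z\|\le C\epsilon$. While $z$ is small and $\int\|z\|\le1$, Gronwall's inequality applied to (10) gives
$$\|\hat z(\tau)-E\,e^{(H-\lambda)\tau}\hat z(0)\|\le C\epsilon E\int_0^\tau\|z\| .$$
In particular $\|\hat z\|\le C\epsilon E$. The equation for $z_{\rm av}$ is exponentially stable with forcing $O(\epsilon^2E^2)$. So $\|z\|\le C\epsilon$ and $\int\|z\|\le C\epsilon$, which closes the bootstrap up to $\tau_1$.

At time $\tau_1$, each $z_i$ is therefore the projection of $\hat z_i(0)$ onto $\mathcal V$, up to $O(\epsilon^2)$ and a term that vanishes with $\sigma$. By Step 1,
$$W=W_\star+\epsilon\,\big(r_\star C_q\mathbf p+o(1)\big).$$
The $o(1)$ is uniformly as small as we wish if $\zeta$ is small, $T$ is large, and then $\sigma$ is small.

**Step 3: leaving the saddle.** Define $t'$ by $e^{\nu t'}=\epsilon r_\star C_q$. By Lemma 2, the point just reached is within $o(\epsilon)$ of $\Gamma(t')$. Near $W_\star$, the distance $D$ between the two solutions obeys
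$$\dot D\le\big(\nu+C\|\Gamma-W_\star\|+CD\big)D .$$
Up to a fixed, sufficiently negative time on $\Gamma$, it grows by a factor $O(1/\epsilon)$ and so remains $o(1)$. Continuous dependence on initial conditions extends this to any later point of $\Gamma$. ∎

## Appendix C: Phase 2 (Proof of Theorem 4)

**Step 1: the limit orbit.** Let $J(\theta)=\sin\theta+(\pi-\theta)\cos\theta$. On the limit orbit of Lemma 2 we have $\cos\gamma=\cos^2\theta$, and (9) becomes
$$2\pi\theta_s=(\pi-\gamma)\sin\theta\cos\theta,\qquad2\pi\rho_s=1-\rho J(\gamma),\qquad2\pi r_s=1-\rho J(\theta).$$
Thus $\theta$ increases from $0$ to $\pi/2$, and $(b,y)\to(0,1)$ exponentially fast.

We claim that $r$ is nondecreasing. The quantity $Y=\rho J(\theta)-1$ satisfies
$$2\pi Y_s=J(\theta)-(1+Y)J_1,\qquad J_1=J(\gamma)+\frac{(\pi-\theta)(\pi-\gamma)\sin^2\theta\cos\theta}{J(\theta)} .$$
As a function of $\cos\theta$, $J$ is convex with derivative $\pi-\theta$. This gives
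$$J(\theta)-J(\gamma)\le(\pi-\theta)\cos\theta\,(1-\cos\theta),$$
$$J(\theta)\le1+(\pi-1)\cos\theta\le\tfrac\pi2(1+\cos\theta)\le(\pi-\gamma)(1+\cos\theta).$$
Together these imply $J_1\ge J(\theta)$, so $2\pi Y_s\le-J_1Y$. Since $Y(-\infty)=0$, we get $Y\le0$. Hence $r$ increases from $1/\pi$ to a limit $r_\infty$, which is finite because $Y$ decays exponentially.

Fix a small absolute constant $\epsilon_1$. Choose an absolute $s_1$ at which the limit orbit has $|(b,y)-(0,1)|\le\epsilon_1/2$. Up to time $s_1$, the orbit $\Gamma$ converges uniformly to the limit orbit. In particular $r$ and $\|b\|$ are bounded above and below there.

**Step 2: the polar angles barely move.** Let $\varphi_a,\varphi_b,\varphi_\star,\varphi_\ell$ be the polar angles of $a,b,z_\star,\ell$ in the basis $(u,e_0)$. For the unit vector $w$ along $\cos\varphi\,u+\sin\varphi\,e_0+\chi p_1$, set
$$\Theta(\chi,\varphi)=(\tfrac\pi2+M(w))\|\ell\|\sin(\varphi_\ell-\varphi)+c\Delta(w)\cos\varphi .$$
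The tangential components of (5) and (6) are
$$\begin{aligned}2\pi r\,(\varphi_a)_s&=h^2\Theta(0,\varphi_a)+(\pi-\theta)\|b\|\sin(\varphi_a-\varphi_b),\\2\pi\|b\|\,(\varphi_b)_s&=h^2\Theta(y/\|b\|,\varphi_b)+h^2(\pi-\theta)\,r\sin(\varphi_b-\varphi_a).\end{aligned}$$

For bounded $\chi$ and small $\varphi$, we claim that
$$|\Theta(\chi,\varphi)|\le C\big(|\varphi-\varphi_\star|/h+h\chi^2\big).\tag{11}$$
Indeed, $\Theta(0,\varphi_\star)=0$ and $\partial_\varphi\Theta=O(1/h)$. At $\varphi=\varphi_\star=O(h)$, the functions $M(w)$ and $\arcsin w^{(0)}$ have zero $\chi$-derivative at $\chi=0$, because $p_1\perp\mathcal P$. Their second $\chi$-derivatives are $O(h)$. For $M$ this uses $\|\cdot\|_1\le\sqrt N\|\cdot\|_2$ and the fact that the coordinates of $w$ stay away from $\pm1$. Since $\|\ell\|\sin(\varphi_\ell-\varphi_\star)=O(h)$, Eq. (11) follows.

Let $\xi=|\varphi_a-\varphi_\star|+|\varphi_b-\varphi_\star|$. Then
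$$\xi_s\le\Big(\frac{(\pi-\theta)\|b\|}{2\pi r}+Ch\Big)\xi+Ch^3y^2 .$$
At the saddle the first coefficient equals $1/2$. After decreasing $s_0$, the bracket is at most $0.7$ for $s\le s_0$, while $2\nu'\ge0.9$. By Lemma 2, both $\xi$ and $y^2$ are $O(e^{2\nu's})$. Integrating from $-\infty$ gives $\xi(s_0)=O(h^3)$, and Gronwall's inequality then gives $\xi(s_1)=O(h^3)$. With Lemma 1, we conclude that
$$P(s_1)=O(h\delta_0),\qquad Z(s_1)=O(\delta_0/h).\tag{12}$$

**Step 3: the strong students settle.** Let $D=|(b-hu,\ y-y_\star)|$. If we delete $w_0$ and $v_0$, the fast field of $(b,y)$ vanishes at $D=0$. Its Jacobian there tends to $-\operatorname{diag}(\frac14,\frac14,\frac1{2\pi})$, by (9). The deleted terms are $O(h^2)$. In the field of $a$, the contributions of $w_l$ and $v_l$ cancel up to $O(D)$ for each $l\ge1$.

Therefore, for $s\ge s_1$ and as long as $0<r\le r_\infty+3$,
$$D\le\epsilon_1e^{-(s-s_1)/7}+Ch^2,\qquad\|a_s\|+h^2|A_0|+h^2|A_1|\le C(D+h^2).\tag{13}$$
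Put $s_2=s_1+100\log N$ and $t_2=s_2/N$. On $[s_1,s_2]$ the vector $a$ moves by at most $C\epsilon_1+o(1)$. For small $\epsilon_1$ we thus have $\frac14\le r\le r_\infty+1$, $\langle a,u\rangle>0$ and $K\ge1$ there. From the definition of $\Delta$,
$$|\Delta(\bar a)|\le C(|P|+h),\qquad|\Delta(\bar w_1)|\le C(h^2|Z|+h).$$

While $|P|\le h$, the second equation of (8) and (12) give $|Z|\le C\delta_0/h$. The first equation of (8) then gives
$$|P_s|\le C(D+h^2)|P|+Ch\delta_0 .$$
Since $\int(D+h^2)\,ds=O(1)$, we obtain $|P|\le Ch\delta_0\log N\ll h$ throughout $[s_1,s_2]$. ∎

## Appendix D: Phase 3 (Proof of Theorem 5)

**Step 1: expansion.** We work at times $s\ge s_1+7\log N$, as long as $0<r\le r_\infty+3$. By (13), $D=O(h^2)$ and $\dot a=O(1)$. So the residuals
$$\beta=Nb+a-\ell,\qquad\mu=N(y-y_\star)+r-c$$
are bounded. We have $\alpha=O(h^2)$ and $\psi,\gamma=\frac\pi2+O(h^2)$, and also
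$$\cos\theta=h\langle\bar a,u\rangle+O(h^2),\qquad\rho=1+y-y_\star+O(h^3).$$
Write $\bar a=\cos\varphi\,u+\sin\varphi\,e_0$. Substitution gives
$$\begin{gathered}A_1=-\mu+O(h),\qquad A_0=c|\cos\varphi|+r-c-\mu+O(h),\qquad K=\tfrac\pi2+O(h^2),\\M(\bar a)=\tfrac\pi2-\theta+O(h^2),\qquad M(\bar w_1)=\tfrac\pi2h^2+O(h^3),\\\Delta(\bar w_1)=h^2\big(Z+c-\tfrac\pi2\big)+O(h^3).\end{gathered}\tag{14}$$
The last two estimates use $\arcsin\bar w_1^{(1)}=\frac\pi2-\alpha$, the bound $\sum_{l\ge2}|\bar w_1^{(l)}|\le\sqrt N\sin\alpha$, and the identity $b^{(0)}=h^2Z+ch\langle b,u\rangle$.

Eqs. (6) and (7) now read
$$2\pi\beta_s=-\tfrac\pi2\beta+O(h),\qquad2\pi\mu_s=-\mu+O(h).$$
So $\beta,\mu=O(h)$ for $s\ge s_1+11\log N$. Use the clock $d\tau=dt/(2\pi r)$. Then (5) becomes
$$\frac{d\varphi}{d\tau}=c\cos\varphi\,\arcsin(\sin\varphi)+O(h),\tag{15}$$
$$2\pi\dot r=c\big(|\cos\varphi|+\sin\varphi\,\arcsin(\sin\varphi)-1\big)-\kappa r+O(h).\tag{16}$$
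The bracket in (16) lies in $[0,\kappa]$. So $\dot r<0$ when $r\ge2$, and the upper bound on $r$ persists. Also $dr/d\tau\ge-Cr$, so $r$ is positive at every finite $\tau$.

**Step 2: the linear residual.** Near $\varphi=0$, the error in (15) is too large to determine a sign. We need a finer estimate of $S=\langle\beta,\ell^\perp\rangle=Z+P$.

Since $S=O(h)$, we have $Z=O(h+|\omega|)$. The first equation of (8) then gives $P_s=O(h^2|\omega|+h^3)$. Adding the two equations of (8) and using (14),
$$2\pi S_s=-\tfrac\pi2S-c(\tfrac\pi2-c)h^2+O(h|\omega|+h^3).$$
Let $\omega_{\max}(t)=\max_{[t_2,t]}|\omega|$. Integrate from $s_1+11\log N$, using the bound on $P$ from Appendix C before time $t_2$. For $t\ge t_2$ this gives
$$\tfrac\pi2S=-c(\tfrac\pi2-c)h^2+O\big(h(\delta_0+\omega_{\max})\big).\tag{17}$$

**Step 3: the sign.** By (5), $2\pi\dot a$ is a multiple of $a$ plus the vector
$$V=\big(M(\bar a)+\theta-\tfrac\pi2\big)\ell+c\Delta(\bar a)e_0-(\pi-\theta)\beta .$$
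Hence we have the exact identity
$$\frac{d\omega}{d\tau}=c\Delta(\bar a)-(\pi-\theta)S-\omega\langle\bar a,V\rangle .$$

Fix a small absolute constant $\omega_0$. Until $|\omega|$ reaches $\omega_0$, we have $\cos\varphi>0$ and $\sin\varphi=\omega+ch\cos\varphi$. So
$$\Delta(\bar a)=\arcsin(\omega+ch\cos\varphi)-\arcsin(h\cos\varphi)=\omega-(1-c)h+O(|\omega|^3+h^3),$$
and $\langle\bar a,V\rangle=O(h+\omega^2)$. With (17), we obtain
$$\frac{d\omega}{d\tau}=c\omega+\delta+O\big(|\omega|^3+h(\delta_0+\omega_{\max})\big).\tag{18}$$

Put $\tilde\omega=\omega+\delta/c$, and let $\tilde\omega_{\max}$ be the running maximum of $|\tilde\omega|$ from $t_2$. By Theorem 4 and (4), $\tilde\omega(t_2)=(1+o(1))\delta/c$. Consequently $\omega_{\max}\le3\tilde\omega_{\max}$ and $\delta_0\le C_\varepsilon\tilde\omega_{\max}$. For small $\omega_0$ and $k\ge k_0(\varepsilon)$, Eq. (18) yields
$$\Big|\frac{d\tilde\omega}{d\tau}-c\tilde\omega\Big|\le(C\omega_0^2+C_\varepsilon h)\,\tilde\omega_{\max}\le\tfrac14\tilde\omega_{\max}.$$
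Since $c\ge\frac12$, the function $|\tilde\omega|$ is strictly increasing whenever it equals its running maximum. It therefore always equals that maximum, and it grows at least like $e^{\tau/4}$. As $\delta=O(h)$, the variable $\omega$ reaches $\operatorname{sign}(\delta)\,\omega_0$ at a finite $\tau$.

**Step 4: convergence to the axis.** The leading term of (15) is odd in $\varphi$. It is positive on $(0,\frac\pi2)$ and has a simple attracting zero at $\frac\pi2$. After a further finite $\tau$, we therefore have $\varphi=\operatorname{sign}(\delta)\frac\pi2+O(h)$ permanently.

Eq. (16) then reads $2\pi\dot r=\kappa(c-r)+O(h)$. So $r$ stays away from $0$, the orbit exists for all $t$, and eventually $r=c+O(h)$. Since $\mu=O(h)$, the orbit eventually remains in the compact convex set
$$\mathcal B_\pm=\big\{\|a\mp ce_0\|\le Ch,\ \ \|b-hu\|\le Ch^2,\ \ |y-y_\star|\le Ch^3\big\},\qquad\pm=\operatorname{sign}\delta .\qquad∎$$

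## Appendix E: Local Convergence (Proof of Theorem 2)

At an orthonormal teacher, Safran et al. (2021) proved the Hessian lower bound $\frac14-\frac1{2\pi}$. We need it approximately on both sets $\mathcal B_\pm$.

**Lemma 3.** *On $\mathcal B_\pm$, the Hessian in the full space $\mathbb R^{k\times d}$ satisfies*
$$\nabla^2L\succeq\big(\tfrac14-\tfrac1{2\pi}-O(h)\big)I\succeq I/12 .$$

*Proof.* **Diagonal blocks.** The $i$-th block is
$$\tfrac12I+\sum_l\big[\nabla^2g(w_i,w_l)-\nabla^2g(w_i,v_l)\big].$$
We show that the sum is $O(h)$. By (2), $\nabla^2g(w_i,\cdot)$ is even and Lipschitz. So the term $l=0$ is $O(h)$ for either sign. For $l\ge1$,
$$w_l-v_l=(b-hu)+(y-y_\star)p_l,$$
and the second summand contributes $O(Nh^3)=O(h)$ in total.

For the first summand, let $Q=I-\bar w_i\bar w_i^\top$, $f=Q(b-hu)$ and $n_l=Qe_l$. At most one $l$ has $\|n_l\|<\frac12$, and it contributes $O(h^2)$. By Taylor expansion of (2), the others contribute $(2\pi\|w_i\|)^{-1}$ times
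$$\sum_l\big[\langle\bar n_l,f\rangle(Q-\bar n_l\bar n_l^\top)+f\bar n_l^\top+\bar n_lf^\top\big]+O(Nh^4).$$
This is $O(h)$, because $\|f\|=O(h^2)$, $\|\sum\bar n_l\|\le2\sqrt N$ and $\sum|\langle\bar n_l,f\rangle|\le2\sqrt N\|f\|$.

**Off-diagonal blocks.** The cosine between two distinct students is $O(h^3)$ if both have index at least $1$, and $O(h^2)$ otherwise. The matrix of these cosines has Frobenius norm $O(h)$.

For a perturbation $U=(U_i)$, put $X_{ij}=\langle U_i,\bar w_j\rangle$. Then $\|X\|_F^2\le(1+O(h))\|U\|^2$. By (3),
$$\nabla^2L[U,U]=\tfrac14\|U\|^2+\tfrac14\Big\|\sum_iU_i\Big\|^2+\tfrac1{2\pi}\sum_{i\ne j}(X_{ii}X_{jj}+X_{ij}X_{ji})+O(h)\|U\|^2 .$$
The last sum is at least $(\operatorname{tr}X)^2-\|X\|_F^2$, which proves the lemma. ∎

**The limit and item 2.** By Appendix D, the gradient flow $\Gamma$ has a critical limit point in $\mathcal B_\pm$. By Lemma 3, this convex set contains at most one critical point. So $\Gamma$ converges to it, and we call it $W^\infty$. The teacher is a critical point in $\mathcal B_+$. With (4), this proves item 2 and the two distance bounds of item 3.

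**The loss in item 3.** Let $\Psi(x)=x_0\sum_{l\ge1}(x_l^3-3x_l)$, where $x_l=\langle x,e_l\rangle$. Then $\mathbb E\Psi^2=6N$, and Gaussian integration by parts gives
$$\mathbb E[\phi(\langle w,x\rangle)\Psi]=-\frac{w^{(0)}}{\sqrt{2\pi}}\sum_{l\ge1}(\bar w^{(l)})^3 .$$
This vanishes for each teacher and is $O(h)$ for $w_0^\infty$. Since $\beta=O(h)$ and $a=-ce_0+O(h)$, we have $Nb^{(0)}=2c+O(h)$. So the other students contribute $-(2c+O(h))/\sqrt{2\pi}$ in total. By the Cauchy–Schwarz inequality and $c\ge\frac12$,
$$L(W^\infty)\ge\frac{c^2-O(h)}{6\pi N}\ge\frac1{80k}.$$

**Item 1.** As in Appendix B, take $d=2k$. Choose an open ball $U$ around $W^\infty$ on which the Hessian is bounded and at least $I/24$. For small $\eta$, each GD step in $U$ contracts the distance to $W^\infty$ by a factor $1-\eta/24$.

The ball $U$ contains a point of $\Gamma$. By Theorem 3, for small $\zeta$ and $\sigma$, all admissible gradient flows lie in $U$ at a common finite time. The admissible initializations form a compact set, and no neuron vanishes before that time. Hence GD approximates these flows uniformly as $\eta\to0$. For $\eta\le\eta_0$ it enters $U$ and converges to $W^\infty$. ∎
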